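\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rk}[1]{\operatorname{rank}_{#1}}
\newcommand{\cut}{(L|R)}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hV}{\widehat V}
\newcommand{\hC}{\widehat C}

\title{One Simple Game Accounts for the Gap Between\\ Cut Rank and Cross-Cut Harsanyi Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
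\maketitle

\begin{abstract}
Katar proved that the rank $\chi$ of a coalitional value tensor across a cut $L|R$ satisfies $\rank C\le\chi\le\rank C+2$, where $C$ holds the Harsanyi dividends that cross the cut. We replace this bound by an identity for all cuts at once. Every game has a monotone $\{0,1\}$-valued game $h$ such that $\chi=\rank C+h(L)+h(R)$ at every cut. Every such $h$ occurs, so the identity describes the possible gaps completely. Along an order of $N$ players, exactly $N^2-N+1$ of the $3^{N-1}$ gap sequences permitted by the bound exist. For every tree tensor network we give necessary and sufficient local conditions for a profile of cut ranks and a profile of cross-cut ranks to belong to one game. The identity is stable. In the Fourier basis it holds for numerical ranks between the relative thresholds $\tau$ and $\tau^3/16$, for every $N$, and it fails with $6\tau^3$ in place of $\tau^3/16$. We also determine every R\'enyi entropy of the centred tensor from the cross-cut spectrum to within $\ln3$, which answers a question of Katar.
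\end{abstract}

\section{Introduction}\label{sec:intro}

A game on $N$ players is a table of $2^N$ numbers, one for each coalition. Such tables underlie Shapley-type explanations of machine learning models, and they can be stored as tensor trains (TT) or tree tensor networks. Each bond of such a network splits the players into two groups $L$ and $R$. The dimension that the bond needs is the rank $\chi_{\cut}$ of the table arranged as a matrix across that split~\cite{oseledets,jsv}.

Katar~\cite[Theorem~1]{katar} related this rank to the interactions of the game. If $C_{\cut}$ is the matrix of Harsanyi dividends of the coalitions meeting both groups, then
\begin{equation}\label{eq:katar}
\rank C_{\cut}\le\chi_{\cut}\le\rank C_{\cut}+2 .
\end{equation}
All three values of the \emph{gap} $\chi-\rank C$ occur, so the constants are optimal for a single cut. A network, however, uses many cuts of the same game, and~\eqref{eq:katar} leaves a separate unknown at each of them. This paper determines how those unknowns depend on each other. They turn out to be rigidly linked. For instance, no TT and no tree network has one bond with gap $0$ and another with gap $2$.

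We prove the following results.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Exact cut rank (Theorem~\ref{thm:exact}, Corollary~\ref{cor:exact}). The gap functions of games are exactly the functions $L|R\mapsto h(L)+h(R)$ with $h$ a simple game. Inequality~\eqref{eq:katar} follows from $0\le h\le1$. We count the gap functions, and show that moving one player across a cut changes $\chi$ and $\rank C$ by the same amount for all but a fraction $O(N^{-1/2})$ of the moves.
\item Rank profiles (Theorem~\ref{thm:tree}, Corollary~\ref{cor:tt}). On an arbitrary tree we characterize the pairs of profiles $(\chi_e,\rank C_e)_e$ that come from a game. Every universally valid relation between these ranks on a tree is therefore a consequence of Theorem~\ref{thm:tree}.
\item Numerical cut rank (Theorem~\ref{thm:numerical}, Proposition~\ref{prop:sharp}). One simple game also governs the thresholded ranks at all cuts. The threshold moves from $\tau$ to $\tau^3/16$, independently of $N$, and this is optimal up to the constant.
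\item R\'enyi entropies (Theorem~\ref{thm:renyi}). We give two-sided bounds of width $\ln3$ at every order, and prove the von Neumann inequality asked for in~\cite[Problem~1]{katar}.
\end{enumerate}

Section~\ref{sec:related} describes earlier work and Section~\ref{sec:setup} sets up notation. Sections~\ref{sec:exact}--\ref{sec:entropy} contain the four groups of results in the order above. Open problems and limitations follow in Sections~\ref{sec:open} and~\ref{sec:discussion}. The two longer proofs are given in the Appendix.

\section{Related work}\label{sec:related}

\subsection{Cut rank and interactions}
The closest work is~\cite{katar}. Besides~\eqref{eq:katar}, it proves a version for thresholded ranks in the Fourier basis, bounds on the size of a TT, and entropy bounds in terms of the cross-cut share of the variance. Its rank bounds are obtained one cut at a time. The splitting into two one-sided terms and a cross-cut block is also used for matrix product operators. Parker, Cao and Zaletel~\cite{pcz} call it the almost-Schmidt decomposition and compare its spectrum with the Schmidt spectrum by interlacing. The construction in our Theorem~\ref{thm:tree} adapts the block-triangular, finite-state-machine form described there.

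\subsection{Feasible ranks of tensor networks}
Carlini and Kleppe~\cite{ck} characterized the possible multilinear ranks of a tensor. Jovcheva, Seynnaeve and Vannieuwenhoven~\cite{jsv} extended this to trees: positive bond dimensions are the ranks of some tensor exactly when each is at most the product of the other dimensions at either endpoint. Theorem~\ref{thm:tree} answers the corresponding question for two coupled profiles. It uses their method of choosing generic cores and propagating linear independence along the tree. Relations among the Schmidt ranks of all bipartitions are studied in~\cite{chlw}, and feasible TT singular values in~\cite{kramer}. These papers do not consider the cross-cut block.

\subsection{Algebraic background}
The rank of one bordered matrix is given by classical formulas~\cite{meyer,ms}. The single-cut identity in Lemma~\ref{lem:flags} is a form of them, and we do not claim it as new. What matters here is that its terms can be chosen monotone in the side of the cut. Their incompatibility on opposite sides resembles the duality behind the cleaning lemma for stabilizer codes~\cite{bt}. We also use interlacing of singular values~\cite{thompson} and standard facts on majorization~\cite{moa}.

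\section{Setting and notation}\label{sec:setup}

Let $N\ge2$. A \emph{side} is a nonempty proper subset of $[N]=\{1,\dots,N\}$, and a \emph{cut} $L|R$ is an unordered pair of complementary sides. For $A\subseteq[N]$ let $E_A$ be the space of real functions on $\{0,1\}^A$, so that $E_{A\sqcup B}=E_A\otimes E_B$. The monomials $x^T=\prod_{i\in T}x_i$, $T\subseteq A$, form a basis of $E_A$, and $\one=x^\varnothing$ is the constant function. A \emph{game} is any $v=\sum_Td_Tx^T\in E_{[N]}$, and the $d_T$ are its Harsanyi dividends. A \emph{simple game} is a nondecreasing map $h:2^{[N]}\to\{0,1\}$ with $h(\varnothing)=0$ and $h([N])=1$. The indicator of a statement is written $\one[\,\cdot\,]$.

The \emph{cut rank} $\chi_{\cut}$ is the rank of $v$ as an element of $E_L\otimes E_R$. Thus it is the rank both of the matrix of values and of the matrix of dividends $(d_{S\cup T})_{S\subseteq L,\,T\subseteq R}$. Deleting the row and the column indexed by $\varnothing$ from the latter gives $C_{\cut}$. We write
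\[
c_{\cut}=\rank C_{\cut},\qquad g_v\cut=\chi_{\cut}-c_{\cut},
\]
and call $g_v$ the \emph{gap function} of $v$.

For a linear functional $w\in E_R^*$ put $v[w]=(\mathrm{id}\otimes w)v\in E_L$, and use the same notation with the sides exchanged. Define
\[
U_L=\{v[w]:w\in E_R^*\},\qquad U_L^0=\{v[w]:w\in E_R^*,\ w(\one)=0\}.
\]
In the monomial basis, $U_L$ is spanned by all columns of the dividend matrix, and $U_L^0$ by those with $T\ne\varnothing$. For a subspace $X\subseteq E_L$, let $\overline X$ be its image in $E_L/\langle\one\rangle$. Passing to this quotient deletes the row $S=\varnothing$. Hence
\begin{equation}\label{eq:dims}
\dim U_L=\chi_{\cut},\qquad \dim\overline{U_L^0}=c_{\cut},\qquad \dim\overline{U_L}=\dim U_R^0 ,
\end{equation}
where the last identity is the equality of column rank and row rank. The middle identity does not refer to the monomials. So the cross-cut block has rank $c_{\cut}$ in any bases of $E_L$ and $E_R$ that contain $\one$, and in particular in the Fourier bases.

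\section{Exact cut rank}\label{sec:exact}

We attach two bits to each side $A$ of a game $v$:
\begin{equation}\label{eq:flags}
\begin{aligned}
p(A)=1&\iff\text{some $w\in E_A^*$ has $w(\one)=0$ and $v[w]=\one$},\\
q(A)=1&\iff\text{some $w\in E_A^*$ has $w(\one)=1$ and $v[w]=0$}.
\end{aligned}
\end{equation}
More generally, call two $\{0,1\}$-valued functions $p,q$ on the sides a \emph{compatible pair} if both are nondecreasing under inclusion and $p(A)\,q(A^c)=0$ for every side $A$.

\begin{lemma}\label{lem:flags}
The functions~\eqref{eq:flags} form a compatible pair. At every cut,
\begin{gather}
\dim U_L^0=c_{\cut}+p(R),\qquad\dim\overline{U_L}=c_{\cut}+p(L),\label{eq:half}\\
g_v\cut=1+p(L)-q(L)=1+p(R)-q(R)=1+p(L)p(R)-q(L)q(R).\label{eq:gap}
\end{gather}
\end{lemma}
\begin{proof}
Let $A\subseteq A'$ be sides. Tensoring a witness $w\in E_A^*$ with evaluation at $0$ on $A'\setminus A$ gives a witness for $A'$, so $p$ and $q$ are nondecreasing. Suppose that $w$ witnesses $p(A)=1$ and $u$ witnesses $q(A^c)=1$. Then $1=u(v[w])=w(v[u])=0$, a contradiction.

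By definition $p(R)=1$ means $\one\in U_L^0$, so~\eqref{eq:half} follows from~\eqref{eq:dims}. Fix $w_0\in E_R^*$ with $w_0(\one)=1$. Then $U_L=U_L^0+\langle v[w_0]\rangle$, and $v[w_0]\in U_L^0$ exactly when $q(R)=1$. Thus $\chi_{\cut}=c_{\cut}+p(R)+1-q(R)$, and the same holds with $L$ in place of $R$. It follows that gap $2$ forces $p(L)=p(R)=1$ and gap $0$ forces $q(L)=q(R)=1$. Compatibility gives both converses, which proves the last equality in~\eqref{eq:gap}.
\end{proof}

\begin{lemma}[Merging a compatible pair]\label{lem:merge}
For every compatible pair $p,q$ there is a simple game $h$ with
\[
h(L)+h(R)=1+p(L)p(R)-q(L)q(R)\qquad\text{at every cut.}
\]
\end{lemma}
\begin{proof}
For a side $A$ put
\[
\phi(A)=2p(A)+q(A)-p(A^c)-2q(A^c)+\one[1\in A],\qquad h(A)=\one[\phi(A)\ge1].
\]
Each of the five signed terms is nondecreasing in $A$, so $h$ extends to a simple game. Call a side marked if $p$ or $q$ equals one on it. If both sides of a cut are marked, compatibility leaves two cases. Either $(p,q)=(1,0)$ on both, and then $h(L)=h(R)=1$, or $(p,q)=(0,1)$ on both, and then $h(L)=h(R)=0$. If only $L$ is marked, then $\phi(L)\ge1$ and $\phi(R)\le0$. If neither side is marked, $h$ equals one exactly on the side containing player $1$. The identity holds in each case.
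\end{proof}

An order of the players defines $N-1$ cuts, each separating an initial segment from the rest. Below, $j^m$ denotes a run of $m\ge0$ copies of $j$.

\begin{theorem}[Cut rank at all cuts]\label{thm:exact}
For every game $v$ there is a simple game $h$ such that
\begin{equation}\label{eq:main}
\chi_{\cut}=\rank C_{\cut}+h(L)+h(R)\qquad\text{at every cut }L|R.
\end{equation}
More precisely, the following are equivalent for a function $g$ on the cuts of $[N]$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $g$ is the gap function of a game.
\item $g\cut=h(L)+h(R)$ for a simple game $h$.
\item Along every order of the players, the values of $g$ form a sequence $1^a0^b1^c$ or $1^a2^b1^c$.
\item $g$ is the gap function of a game with all dividends in $\{0,1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:flags} and~\ref{lem:merge} give (i)$\Rightarrow$(ii), which is~\eqref{eq:main}. The implication (iv)$\Rightarrow$(i) is trivial.

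(ii)$\Rightarrow$(iv). Let $\mathcal M$ be the family of minimal sets with $h=1$, and take $v=\sum_{T\in\mathcal M}x^T$. Suppose $h(R)=1$. Choose $T\in\mathcal M$ inside $R$, and let $w\in E_R^*$ extract the coefficient of $x^T$. Then $w(\one)=0$, and $v[w]=\sum_{S\subseteq L}d_{S\cup T}x^S=\one$ because $\mathcal M$ is an antichain. So $p(R)=1$, and hence $q(L)=0$. Suppose $h(R)=0$. Every member of $\mathcal M$ then meets $L$, so $v$ vanishes when $x_L=0$. So $q(L)=1$, and hence $p(R)=0$. We have shown that $p(A)=h(A)$ and $q(A)=1-h(A^c)$ for all sides. Now~\eqref{eq:gap} gives $g_v\cut=h(L)+h(R)$.

(ii)$\Rightarrow$(iii). Along an order, $h$ is nondecreasing on the initial segments and nonincreasing on their complements. The value of $g$ at the $k$th cut is therefore
\begin{equation}\label{eq:switch}
\one[k\ge i]+\one[k<j]\qquad\text{for some }i,j\in[N].
\end{equation}
This sequence has the required form.

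(iii)$\Rightarrow$(ii). Put $p(A)=1$ if $A$ contains a side of a cut with $g=2$, and $q(A)=1$ if $A$ contains a side of a cut with $g=0$. Both functions are nondecreasing. Suppose that $A\subseteq L$ and $B\subseteq R$ are sides of cuts with $g\ne1$. The sets $A\subseteq L\subseteq B^c$ are initial segments of one order, so (iii) gives $g(A|A^c)=g\cut=g(B^c|B)$. Hence $p,q$ are compatible, $p(L)p(R)=1$ exactly when $g\cut=2$, and $q(L)q(R)=1$ exactly when $g\cut=0$. Apply Lemma~\ref{lem:merge}.
\end{proof}

\begin{remark}
The proof works over every field. In the implication (i)$\Rightarrow$(ii) the players may also have any finite number of states.
\end{remark}

\begin{corollary}\label{cor:exact}
Let $N\ge3$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item \emph{Nested cuts.} If a side of one cut is contained in a side of another, their gaps are not $0$ and $2$, in either order.
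\item \emph{One order.} Exactly $N^2-N+1$ gap sequences occur along a fixed order.
\item \emph{All cuts.} The number $G_N$ of gap functions satisfies $\log_2G_N=(1+o(1))\binom N{\lfloor N/2\rfloor}$.
\item \emph{Moving one player.} Fix a game, and choose $(L,i)$ uniformly among the pairs with $i\notin L$ and $1\le|L|\le N-2$. The probability that moving $i$ into $L$ changes $\chi$ and $\rank C$ by different amounts is at most
\[
\frac{2}{2^{N-1}-2}\binom{N-1}{\lfloor(N-1)/2\rfloor}=O(N^{-1/2}).
\]
The bound is attained for every even $N$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Both cuts belong to one order.

(b) In~\eqref{eq:switch} the pairs $i\ne j$ give $N(N-1)$ distinct sequences, and the pairs $i=j$ give one more. For the natural order, the pair $(i,j)$ is realized by the simple game that equals one on the sets containing $\{1,\dots,i\}$ or $\{j,\dots,N\}$.

(c) Kleitman~\cite{kleitman} proved that the binary logarithm of the number of monotone Boolean functions is $(1+o(1))\binom N{\lfloor N/2\rfloor}$. This gives the upper bound. For the lower bound put $m=\lfloor N/2\rfloor+1$. Let $h$ be zero on sets of size below $m$, one on sets of size above $m$, and arbitrary on sets of size $m$. For $|L|=m$ we have $h(L)+h(R)=h(L)$. Hence $\log_2G_N\ge\binom Nm$.

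(d) Let $f_k$ be the fraction of pairs with $|L|=k$ at which the gap changes. The gap changes at most twice along any order. Averaging over orders, as in Lubell's proof of Sperner's theorem~\cite{lubell}, gives $\sum_kf_k\le2$. The probability in question is $\sum_kf_k\binom{N-1}k/(2^{N-1}-2)$, and the bound follows. For even $N$, the choice $h(A)=\one[|A|>N/2]$ gives $f_{N/2-1}=f_{N/2}=1$.
\end{proof}

Nesting is needed in (a). The game $x_1x_2+x_3x_4$ has gap $2$ at the cut $12|34$ and gap $0$ at the cut $13|24$.

\section{Rank profiles of tree networks}\label{sec:tree}

Theorem~\ref{thm:exact} describes the differences $\chi-c$. On the cuts of a tree network we can describe the pairs $(\chi,c)$ themselves.

Fix a tree with at least one edge, and distribute the players among its nodes so that every leaf receives at least one. Let $P_s$ be the set of players at node $s$. Removing an edge $\{s,t\}$ defines a cut $A_{st}|A_{ts}$, where $A_{st}$ consists of the players in the component of $s$. Given the ordered pair $(s,t)$, the index $r$ always runs over the neighbours of $s$ other than $t$. Thus $A_{st}=P_s\sqcup\bigsqcup_rA_{rs}$. Empty products equal one and empty maxima equal zero.

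\begin{theorem}[Joint rank profiles]\label{thm:tree}
Let nonnegative integers $\chi_{st}=\chi_{ts}$ and $c_{st}=c_{ts}$ be given on the edges. They are the cut ranks and the cross-cut ranks of one game if and only if there are bits $p_{st}\in\{0,1\}$, one for each ordered pair of adjacent nodes, and a single bit $\delta$, such that for all $(s,t)$
\begin{align}
\chi_{st}&=c_{st}+\max(p_{st}+p_{ts},\,\delta),\label{eq:T1}\\
p_{st}&\ge\max_rp_{rs},\label{eq:T2}\\
c_{st}+p_{st}-\max_rp_{rs}&\le2^{|P_s|}\prod_r(c_{sr}+p_{sr})-\prod_rp_{sr}.\label{eq:T3}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:tree}. For a given game the bits are $p_{st}=p(A_{st})$. The bit $\delta$ accounts for adding a constant to the game. Taking a path with one player at each node gives the following statement.

\begin{corollary}[Tensor trains]\label{cor:tt}
Sequences $(\chi_k)_{k=1}^{N-1}$ and $(c_k)_{k=1}^{N-1}$ of nonnegative integers are the TT ranks and the cross-cut ranks of one game if and only if there are bits $y_1\le\dots\le y_{N-1}$, $z_1\ge\dots\ge z_{N-1}$ and $\delta$ with
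\[
\chi_k=c_k+\max(y_k+z_k,\delta),\qquad c_1+y_1\le1,\qquad c_{N-1}+z_{N-1}\le1,
\]
and, for $1\le k\le N-2$,
\[
c_{k+1}+y_{k+1}-y_k\le2c_k+z_k,\qquad c_k+z_k-z_{k+1}\le2c_{k+1}+y_{k+1}.
\]
\end{corollary}
\begin{proof}
Put $y_k=p_{k,k+1}$ and $z_k=p_{k+1,k}$ in Theorem~\ref{thm:tree}.
\end{proof}

These conditions do not follow from Theorem~\ref{thm:exact} and the feasibility of each profile separately. For $N=4$, the profile $\chi=(2,1,2)$ belongs to $(x_1+x_2)(x_3+x_4)$, the profile $c=(1,0,1)$ belongs to $x_1x_2+x_3x_4$, and their difference $(1,1,1)$ is a valid gap sequence. No game has both profiles, because this $c$ forces $y_2=z_2=1$.

The corollary also gives the exact set of possible TT sizes $P_{\min}=\sum_{k=1}^N2\chi_{k-1}\chi_k$, where $\chi_0=\chi_N=1$. Take $N=8$ and $c=(1,3,7,15,7,3,1)$. The bounds of~\cite[Proposition~4]{katar} give $520\le P_{\min}\le680$. Our inequalities force $y=(0,0,0,0,1,1,1)$ and $z=(1,1,1,0,0,0,0)$. Hence $\chi=(2,4,8,15+\delta,8,4,2)$, and the possible sizes are exactly $648$ and $680$.

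\section{Numerical cut rank}\label{sec:numerical}

A small perturbation makes every exact rank full, so we now ask whether~\eqref{eq:main} survives thresholding. Give each $E_A$ the inner product $\ip ff'=2^{-|A|}\sum_xf(x)f'(x)$, written $\ip{f}{f'}$, and identify $E_A^*$ with $E_A$. The products of the characters $\omega_i=(-1)^{x_i}$ form the orthonormal Fourier basis. Let $\Pi$ denote the orthogonal projection onto $\one^\perp$. For $v\ne0$ define operators from $E_R$ to $E_L$ by
\[
\hV_{\cut}w=v[w]/\|v\|,\qquad \hC_{\cut}=\Pi\,\hV_{\cut}\,\Pi .
\]
The singular values of $\hV$ are those of the matrix of values divided by its Frobenius norm, so $\|\hV\|\le1$ in the operator norm. The operator $\hC$ is the cross-cut Fourier block with the same normalization. Let $\rk\tau X$ be the number of singular values of $X$ that exceed $\tau$. Since $\hC$ is a compression of $\hV$ and $\rank(\hV-\hC)\le2$,
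\begin{equation}\label{eq:interlace}
\sigma_{k+2}(\hV)\le\sigma_k(\hC)\le\sigma_k(\hV),\qquad\text{and so}\qquad 0\le\rk\tau\hV-\rk\tau\hC\le2 .
\end{equation}
This is the thresholded bound of~\cite[Theorem~3]{katar}.

\begin{theorem}[Numerical cut rank at all cuts]\label{thm:numerical}
Let $v\ne0$, $0<\tau<1$ and $\varepsilon=\tau^3/16$. There is a simple game $h$ such that at every cut
\begin{equation}\label{eq:num}
\rk\tau\hV_{\cut}-\rk\varepsilon\hC_{\cut}\;\le\;h(L)+h(R)\;\le\;\rk\varepsilon\hV_{\cut}-\rk\tau\hC_{\cut}.
\end{equation}
In particular, $\rk\tau\hV_{\cut}=\rk\tau\hC_{\cut}+h(L)+h(R)$ at every cut where neither operator has a singular value in $(\varepsilon,\tau]$.
\end{theorem}

The proof uses approximate versions of the bits~\eqref{eq:flags}. Scale the game so that $\|v\|=1$, put $\kappa=\tau-\varepsilon$, and define
\[
\begin{aligned}
\tilde p(A)=1&\iff\text{some unit $w\in E_A$ has $w\perp\one$, $|\ip{v[w]}\one|\ge\kappa$ and $\|\Pi v[w]\|\le\varepsilon$},\\
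\tilde q(A)=1&\iff\text{some unit $w\in E_A$ has $|\ip w\one|\ge\kappa$ and $\|v[w]\|\le\varepsilon$}.
\end{aligned}
\]

\begin{lemma}\label{lem:approx}
The functions $\tilde p,\tilde q$ form a compatible pair, and the following hold at every cut.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item If $\rk\tau\hV\ge\rk\varepsilon\hC+2$, then $\tilde p(L)=\tilde p(R)=1$.
\item If $\tilde p(L)=\tilde p(R)=1$, then $\rk\varepsilon\hV\ge\rk\tau\hC+2$.
\item If $\rk\varepsilon\hV\le\rk\tau\hC$, then $\tilde q(L)=\tilde q(R)=1$.
\item If $\tilde q(L)=\tilde q(R)=1$, then $\rk\tau\hV\le\rk\varepsilon\hC$.
\end{enumerate}
\end{lemma}
The lemma is proved in Appendix~\ref{app:approx}.

\begin{proof}[Proof of Theorem~\ref{thm:numerical}]
Apply Lemma~\ref{lem:merge} to $\tilde p,\tilde q$. Denote the three members of~\eqref{eq:num} by $g^-$, $g$ and $g^+$. Since $\varepsilon<\tau$, \eqref{eq:interlace} gives $g^-\le2$ and $g^+\ge0$. If $g=2$, then $\tilde p(L)=\tilde p(R)=1$, and (b) gives $g^+\ge2$. If $g=0$, then $\tilde q(L)=\tilde q(R)=1$, and (d) gives $g^-\le0$. If $g=1$, then $\tilde p(L)\tilde p(R)=\tilde q(L)\tilde q(R)=0$ by compatibility, and (a) and (c) give $g^-\le1\le g^+$.
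\end{proof}

\begin{proposition}[The cube is necessary]\label{prop:sharp}
For every $0<\tau\le1/4$ there is a game with four players for which no simple game satisfies~\eqref{eq:num} with $\varepsilon=6\tau^3$.
\end{proposition}
\begin{proof}
Put $\eta=2\tau$ and $v=\eta\omega_1+\omega_2+\omega_3+\eta\omega_4+\eta\omega_2\omega_3$. Then $\sqrt2<\|v\|<2$, so $\eta/\|v\|>\tau$. At the cuts $1|234$ and $123|4$ we have $\hC=0$, while $\|v\|\hV$ has singular values $\sqrt{2+2\eta^2}$ and $\eta$. The left inequality in~\eqref{eq:num} forces $h(\{1\})=h(\{4\})=1$. Hence $h(\{1,2\})+h(\{3,4\})=2$.

At the cut $12|34$ the only nonzero singular value of $\hC$ is $\eta/\|v\|$, so $\rk\tau\hC=1$. The nonzero part of $\|v\|\hV$, with rows $\one,\omega_2,\omega_1$ and columns $\one,\omega_3,\omega_4$, satisfies
\[
\begin{pmatrix}0&1&\eta\\1&\eta&0\\\eta&0&0\end{pmatrix}\begin{pmatrix}\eta^2\\-\eta\\1\end{pmatrix}=\begin{pmatrix}0\\0\\\eta^3\end{pmatrix}.
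\]
Thus $\sigma_3(\hV)\le8\tau^3/\sqrt2<\varepsilon$. The right member of~\eqref{eq:num} is at most $2-1$, a contradiction.
\end{proof}

\section{R\'enyi entropies of the value tensor}\label{sec:entropy}

The logarithm of the cut rank is the R\'enyi entropy of order zero. We now compare $\hV$ and $\hC$ at all orders. For a probability vector $\mu$ let $H_\alpha(\mu)=(1-\alpha)^{-1}\ln\sum_k\mu_k^\alpha$, with the usual limits at $\alpha=0,1,\infty$. Let $v\ne0$ have mean zero, fix a cut, and put
\[
\mu_k=\sigma_k(\hV)^2,\qquad\nu_k=\sigma_k(\hC)^2,\qquad\gamma=\sum_k\nu_k,\qquad S^{(\alpha)}=H_\alpha(\mu).
\]
Problem~1 of~\cite{katar} asks whether~\eqref{eq:vn} below holds, and which function of $\nu$ bounds $S^{(\alpha)}$ from both sides when $\alpha>1$. Majorization answers both questions.

\begin{theorem}[Two-sided entropy bounds]\label{thm:renyi}
Let $\pi=\bigl(\tfrac{1-\gamma}2,\tfrac{1-\gamma}2,\nu_1,\nu_2,\dots\bigr)$. For every $\alpha\in[0,\infty]$,
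\begin{equation}\label{eq:renyi}
H_\alpha(\pi)-\ln3\le S^{(\alpha)}\le H_\alpha(\pi).
\end{equation}
If $\gamma>0$, then also
\begin{equation}\label{eq:vn}
0\le S^{(1)}-\gamma H_1(\nu/\gamma)\le\ln3,
\end{equation}
and both constants in~\eqref{eq:vn} are attained.
\end{theorem}
\begin{proof}
Write $\prec$ for majorization, padding vectors with zeros. In the Fourier bases $\hV=\bigl(\begin{smallmatrix}0&a^\top\\b&X\end{smallmatrix}\bigr)$, where $X$ has squared singular values $\nu$ and $\|a\|^2+\|b\|^2=1-\gamma$. The eigenvalues of the diagonal blocks of a symmetric matrix, listed together, are majorized by its eigenvalues~\cite[Chapter~9]{moa}. Apply this to the Gram matrix of the rows of $\hV$, and then to the Gram matrix of the columns of $(b\ \,X)$. This gives $\pi\prec(\|a\|^2,\|b\|^2,\nu)\prec\mu$.

Next let $\pi'=(1-\gamma+\nu_1,\nu_2,\nu_3,\dots)$. By~\eqref{eq:interlace}, $\sum_{j>k}\mu_j\ge\sum_{j>k}\nu_j$ for all $k\ge1$, so $\mu\prec\pi'$. R\'enyi entropies are Schur concave, and therefore
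\[
H_\alpha(\pi')\le S^{(\alpha)}\le H_\alpha(\pi).
\]
The vector $\pi$ arises from $\pi'$ by splitting one entry into three. Splitting every entry of $\pi'$ into three equal parts gives a vector majorized by $\pi$, so $H_\alpha(\pi)\le H_\alpha(\pi')+\ln3$. This proves~\eqref{eq:renyi}.

For~\eqref{eq:vn}, note that $H_1(\pi)=H_1\bigl(\frac{1-\gamma}2,\frac{1-\gamma}2,\gamma\bigr)+\gamma H_1(\nu/\gamma)$, and that the first term is at most $\ln 3$. Also $\pi'$ is a mixture of a point mass and $\nu/\gamma$, so concavity gives $H_1(\pi')\ge\gamma H_1(\nu/\gamma)$. At the cut $12|34$, the game $\omega_2\omega_3$ attains $0$ and the game $\omega_1+\omega_2\omega_3+\omega_4$ attains $\ln3$.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{problem}[Threshold constant]
Find the supremum of the constants $K$ for which Theorem~\ref{thm:numerical} holds with $\varepsilon=K\tau^3$ for all sufficiently small $\tau$ and all $N$. Our results place it in $[1/16,6]$.
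\end{problem}

\begin{problem}[Bounded degree]
The realization in Theorem~\ref{thm:exact} has degree equal to the largest size of a minimal set with $h=1$. Which gap functions occur for games of degree at most $k$?
\end{problem}

\section{Discussion}\label{sec:discussion}

\subsection{Bond dimensions from interaction ranks}
By~\eqref{eq:switch}, the cross-cut ranks along an order determine all TT ranks once two positions $i,j\in[N]$ are known. The missing information is thus at most $2\log_2N$ bits for the whole train, where~\eqref{eq:katar} leaves $\log_23$ bits for each bond. Corollary~\ref{cor:tt} says which positions are possible for the given cross-cut ranks.

\subsection{Limitations}
Theorem~\ref{thm:exact} classifies the gaps on all cuts, whereas Theorem~\ref{thm:tree} classifies the ranks themselves only on trees. Doing the latter on all cuts would include the classification of Schmidt rank vectors posed in~\cite{chlw}. The simple game in~\eqref{eq:main} need not be unique, and we give no method for finding it from few value queries. Theorem~\ref{thm:numerical} compares two thresholds, so it complements the single-threshold bound~\eqref{eq:interlace} and does not replace it. Proposition~\ref{prop:sharp} shows that two thresholds are unavoidable.

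\appendix
\section{Proofs}

\subsection{Theorem~\ref{thm:tree}}\label{app:tree}

\paragraph{Necessity.}
Given a game, put $p_{st}=p(A_{st})$. Since $A_{rs}\subseteq A_{st}$, monotonicity gives~\eqref{eq:T2}.

By~\eqref{eq:gap}, the gap of an edge equals $p_{st}+p_{ts}$ when this sum is positive, and it is $0$ or $1$ when the sum is zero. If no edge has gap $0$, then~\eqref{eq:T1} holds with $\delta=1$. Otherwise some edge has $q=1$ on both of its sides. Every edge has a side $A$ that contains one of these two sides. Then $q(A)=1$, and the gap of that edge is $p(A)$ by~\eqref{eq:gap}. So every edge with $p_{st}+p_{ts}=0$ has gap $0$, and~\eqref{eq:T1} holds with $\delta=0$.

For~\eqref{eq:T3} write $A=A_{st}$ and $A_r=A_{rs}$, and set
\[
M=E_{P_s}\otimes\bigotimes_rU^0_{A_r}\subseteq E_A .
\]
By~\eqref{eq:half}, $\dim U^0_{A_r}=c_{sr}+p_{sr}$. Moreover $\one\in M$ exactly when all $p_{sr}=1$. Hence $\dim\overline M$ is the right side of~\eqref{eq:T3}.

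Let $w\in E_{A^c}^*$ satisfy $w(\one)=0$. Then $(w'\otimes w)(\one)=0$ for every $w'\in E^*_{A\setminus A_r}$, so $v[w]\in U^0_{A_r}\otimes E_{A\setminus A_r}$. Intersecting over $r$ gives $U_A^0\subseteq M$, and therefore $c_{st}\le\dim\overline M$. This is~\eqref{eq:T3}, unless $p_{st}=1$ and all $p_{rs}=0$.

In that remaining case, \eqref{eq:dims} and~\eqref{eq:half} give $\overline{U_{A_r}}=\overline{U^0_{A_r}}$ for each $r$. Expand $v=\sum_{T\subseteq A_r^c}f_T\otimes x^T$ with $f_T\in E_{A_r}$. Then $f_T\in U^0_{A_r}$ for $T\ne\varnothing$, and $f_\varnothing\in U^0_{A_r}+\langle\one\rangle$. Consequently
\[
v\in\bigcap_r\bigl(U^0_{A_r}\otimes E_{A_r^c}+\langle\one\rangle\bigr)=M\otimes E_{A^c}+\langle\one\rangle .
\]
To see the equality, choose a basis of each $E_{A_r}$ that contains both $\one$ and a basis of $U^0_{A_r}$, and use monomials in $E_{P_s}$ and $E_{A^c}$. All the spaces in the display are then spanned by subsets of one product basis, so intersection distributes over sum. If there is no $r$, both sides are the whole space. It follows that $U_A\subseteq M+\langle\one\rangle$. By~\eqref{eq:half}, $c_{st}+p_{st}=\dim\overline{U_A}\le\dim\overline M$, as required.

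\paragraph{Sufficiency.}
We first treat $\delta=0$ by building a network. Give the edge $\{s,t\}$ a set of $c_{st}$ \emph{ordinary} labels, a further label $s$ if $p_{st}=1$, and a further label $t$ if $p_{ts}=1$. The core $G_s$ has one index $T\subseteq P_s$ and one label for each edge at $s$. From the viewpoint of $s$, call the label $s$ and the index $T=\varnothing$ \emph{idle}, and call a label that names a neighbour \emph{foreign}. Define the entries of $G_s$ as follows.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item An entry with no foreign label is free. Choose all free entries algebraically independent over $\mathbb Q$.
\item An entry with one foreign label, and all other indices idle, equals one.
\item All remaining entries are zero.
\end{itemize}
By~\eqref{eq:T2}, whenever a foreign label exists on one edge at $s$, the idle label exists on every other edge at $s$.

For a label $i$ of $\{s,t\}$, contracting the component of $s$ gives the function
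\[
f_i^{st}=\sum_{T,\,(i_r)}G_s\bigl(i,T,(i_r)\bigr)\,x^T\prod_rf^{rs}_{i_r}\in E_{A_{st}} .
\]
We prove two claims by induction on the number of nodes in that component.
\begin{enumerate}[label=(\Roman*),leftmargin=*,itemsep=1pt]
\item If the label $t$ exists, then $f_t^{st}=\one$.
\item The function $\one$ and the functions $f_i^{st}$ with $i\ne t$ are linearly independent.
\end{enumerate}
The argument includes the base case of a leaf, where there is no $r$.

The label $t$ is foreign at $s$. So the only nonzero term of $f_t^{st}$ is $\prod_rf_s^{rs}$, which equals $\one$ by induction. This is (I).

For (II), let $M_r$ be the span of the $f_j^{rs}$ with $j\ne r$. By induction these $c_{sr}+p_{sr}$ functions are independent, and $M_r$ contains $\one$ exactly when $p_{sr}=1$. Put $M=E_{P_s}\otimes\bigotimes_rM_r$. The products $x^T\prod_rf^{rs}_{i_r}$ without foreign labels form a basis of $M$. Omitting the all-idle product, if it exists, leaves a basis of $\overline M$. Hence $\dim\overline M$ is the right side of~\eqref{eq:T3}. For $i\ne t$ the definition of the core gives
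\[
f_i^{st}=m_i+\one[i=s]\sum_{r:\,p_{rs}=1}f_r^{rs},
\]
where the coordinates of the vectors $m_i\in M$ are distinct free entries.

Let $J$ be the set of labels $i\ne t$, with the label $s$ removed if some $p_{rs}=1$. Then $|J|$ is the left side of~\eqref{eq:T3}, and $f_i^{st}=m_i$ for $i\in J$. A matrix with algebraically independent entries has full rank, and $|J|\le\dim\overline M$. So the $m_i$ with $i\in J$ are independent modulo $\one$. This proves (II) if all $p_{rs}=0$.

If $p_{r_0s}=1$ for some $r_0$, it remains to show that $f_s^{st}\notin M+\langle\one\rangle$. By induction there is a functional on $E_{A_{r_0s}}$ that vanishes on $M_{r_0}+\langle\one\rangle$ and takes the value one on $f_{r_0}^{r_0s}$. Applied to that tensor factor, it annihilates $M+\langle\one\rangle$ and sends $f_s^{st}$ to $\one$. This completes the proof of (II).

Let $v$ be the contraction of the whole network. By (I), across any edge
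\[
v=\sum_{i\text{ ordinary}}f_i^{st}\otimes f_i^{ts}+p_{st}\,f_s^{st}\otimes\one+p_{ts}\,\one\otimes f_t^{ts},
\]
where terms with a zero coefficient are omitted. By (II) the left factors are independent, and so are the right factors. The cut rank is therefore $c_{st}+p_{st}+p_{ts}$. Modulo constants on both sides only the ordinary terms survive, and their factors remain independent. So the cross-cut rank is $c_{st}$, and the case $\delta=0$ is proved. Reducing modulo constants on the side $A_{st}$ alone leaves rank $c_{st}+p_{st}$, so~\eqref{eq:half} also gives $p(A_{st})=p_{st}$.

For $\delta=1$ take the game $v+\one$. It has the same cross-cut matrices and the same function $p$ as $v$. Hence the gaps of the edges with $p_{st}+p_{ts}>0$ do not change, and the other edges have gap at most one. Consider one of these other edges. There $v$ has gap $0$, so some $u\in E^*_{A_{st}}$ has $u(\one)=1$ and $v[u]=0$. If $v+\one$ also had gap $0$, some $w\in E^*_{A_{ts}}$ would have $w(\one)=1$ and $(v+\one)[w]=0$. Then $0=(u\otimes w)(v+\one)=1$, which is impossible. So the gap is $1$, as~\eqref{eq:T1} requires. \qed

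\subsection{Lemma~\ref{lem:approx}}\label{app:approx}

We have $15\tau/16\le\kappa<\tau<1$ and $15^3>13\cdot16^2$. Therefore
\begin{equation}\label{eq:const}
13\,\varepsilon<\kappa^3 .
\end{equation}

\paragraph{Compatibility.}
Let $A\subseteq A'$ be sides, and replace a witness $w\in E_A$ by $w\otimes\one\in E_{A'}$. This preserves the norm and the mean of $w$. The function $v[w\otimes\one]$ is the average of $v[w]$ over the players in $A'\setminus A$. Averaging preserves the mean, and it increases neither the norm nor the variance. Hence $\tilde p$ and $\tilde q$ are nondecreasing.

Suppose that $w$ witnesses $\tilde p(R)=1$ and $u$ witnesses $\tilde q(L)=1$. Then
\[
\varepsilon\ge|\ip{\hV^\top u}w|=|\ip u{\hV w}|\ge|\ip u\one|\,|\ip\one{\hV w}|-\|\Pi\hV w\|\ge\kappa^2-\varepsilon,
\]
which contradicts~\eqref{eq:const}.

In (a) and (c) it suffices to treat the side $R$, since transposition exchanges the sides.

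\paragraph{Part (a).}
Let $m=\rk\varepsilon\hC$. The right singular vectors of $\hV$ with singular value above $\tau$ span a space of dimension at least $m+2$. This space contains a unit vector $w$ orthogonal to $\one$ and to the first $m$ right singular vectors of $\hC$. Then $\|\hV w\|>\tau$ and $\|\Pi\hV w\|=\|\hC w\|\le\varepsilon$. So $|\ip{\hV w}\one|\ge\tau-\varepsilon=\kappa$, and $\tilde p(R)=1$.

\paragraph{Part (b).}
Let $u\in E_L$ and $w\in E_R$ be witnesses. Thus
\[
\hV^\top u=\theta'\one+\hC^\top u,\qquad\hV w=\theta\one+\hC w,\qquad|\theta|,|\theta'|\ge\kappa,\qquad\|\hC^\top u\|,\|\hC w\|\le\varepsilon .
\]
Let $Y\subseteq\one^\perp$ be the span of the right singular vectors of $\hC$ with singular value above $\tau$. Consider $z=\lambda\one+y+\beta w$ with $y\in Y$ and $|\lambda|+\|y\|+|\beta|=1$, so that $\|z\|\le1$. We claim that $\|\hV z\|>\varepsilon$.

Suppose not. We use in turn the three identities
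\begin{align*}
\ip u{\hV z}&=\theta'\lambda+\ip{\hC^\top u}z,\\
\Pi\hV z&=\lambda\,\Pi\hV\one+\hC y+\beta\,\hC w,\\
\ip\one{\hV z}&=\ip\one{\hV(\lambda\one+y)}+\beta\theta .
\end{align*}
Together with $\|\hV\|\le1$ and $\|\hC y\|\ge\kappa\|y\|$, they give
\[
\kappa|\lambda|\le2\varepsilon,\qquad
\kappa\|y\|\le2\varepsilon+|\lambda|\le\frac{4\varepsilon}\kappa,\qquad
\kappa|\beta|\le\varepsilon+|\lambda|+\|y\|\le\frac{7\varepsilon}{\kappa^2}.
\]
Hence $1=|\lambda|+\|y\|+|\beta|\le13\varepsilon/\kappa^3$, contrary to~\eqref{eq:const}.

The claim shows that the map $(\lambda,y,\beta)\mapsto z$ is injective, and that $\|\hV z\|>\varepsilon\|z\|$ for every nonzero $z$ in its image. The image has dimension $\rk\tau\hC+2$, so (b) follows from the min--max principle.

\paragraph{Part (c).}
Let $X$ be the span of the right singular vectors of $\hV$ with singular value above $\varepsilon$, and let $Y$ be as in (b). By hypothesis $\dim X\le\dim Y$. Write $\one=\xi+\zeta$ with $\xi\in X$ and $\zeta\perp X$. It suffices to show that $\|\zeta\|\ge\kappa$, because $w=\zeta/\|\zeta\|$ then satisfies $\ip w\one=\|\zeta\|$ and $\|\hV w\|\le\varepsilon$.

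If $\xi=0$, then $\|\zeta\|=1$. Otherwise put $e=\xi/\|\xi\|$. The space $X\cap e^\perp$ has dimension less than $\dim Y$, so some unit $y\in Y$ is orthogonal to it. Thus $y=\ip ye\,e+y'$ with $y'\perp X$. Since $y\perp\one$ and $\ip e\one=\|\xi\|$,
\[
|\ip ye|\le\|\Pi e\|=\sqrt{1-\|\xi\|^2}=\|\zeta\| .
\]
Therefore $\tau<\|\hC y\|\le\|\hV y\|\le\|\zeta\|+\varepsilon$, as required.

\paragraph{Part (d).}
Let $u\in E_L$ and $w\in E_R$ be witnesses. Define a projection of $E_R$ onto $\one^\perp$ by
\[
Q_Rz=z-\frac{\ip z\one}{\ip w\one}\,w,
\]
and define $Q_L$ from $u$ in the same way. We have $Q_Rw=0$. For $z\perp w$ we have $\ip z\one^2\le(1-\ip w\one^2)\|z\|^2$, and so $\|Q_Rz\|^2\le\|z\|^2/\ip w\one^2$. Hence $\|Q_R\|\le1/\kappa$. Also $\|\hV(I-Q_R)\|\le\varepsilon/\kappa$. The same bounds hold for $Q_L$ and $\hV^\top(I-Q_L)$. Both projections map into $\one^\perp$, so $Q_L^\top\hV Q_R=Q_L^\top\hC Q_R$, and
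\[
\hV=Q_L^\top\hC Q_R+(I-Q_L)^\top\hV Q_R+\hV(I-Q_R).
\]
With $m=\rk\varepsilon\hC$, this and~\eqref{eq:const} give
\[
\sigma_{m+1}(\hV)\le\frac{\sigma_{m+1}(\hC)}{\kappa^2}+\frac\varepsilon{\kappa^2}+\frac\varepsilon\kappa\le\frac{3\varepsilon}{\kappa^2}<\tau .
\]
Thus $\rk\tau\hV\le m$. \qed

\end{document}
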